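\documentclass[aps,pra,amsmath,amssymb,12pt]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\br}{\langle}
\newcommand{\kt}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}

\begin{document}

\title{The partial transpose with a bounded environment, meanders and extreme value statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smallest eigenvalues of the partial transpose $\rho_{12}^{T_2}$ are studied for two subsystems of equal dimension $d$ in a complex random pure state whose remaining part has dimension $\ell$. Their joint limit law as $d\to\infty$ is obtained for every sequence $\ell=\ell(d)\ge\ell_0$, where $\ell_0$ is a large absolute constant. This includes a fixed environment, for which the density of states is not a semicircle and the matrix is a sum of boundedly many tensor products. When the spectrum is scaled to unit variance, the extreme eigenvalues form an Airy process of spacing $d^{-4/3}$ attached to a random edge. The position of the edge is given by the growth constant of the meander polynomials. The smallest eigenvalue is Gaussian for $\ell\ll d^{1/3}$, follows the Tracy-Widom law for $\ell\gg d^{1/3}$, and is an independent sum of the two in between. The predicted fraction $1-F_2(0)$ of states with negative partial transpose at $\ell=4d^2$ is a special case. The proof rests on a general criterion for edge universality, in which a full Gaussian unitary component is formally subtracted from the matrix. The criterion also gives Airy statistics for a sum of a fixed, sufficiently large number of tensor products of independent Gaussian matrices.
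\end{abstract}

\maketitle

\section{Introduction}

A pure state drawn from the Haar measure on $\mathbb C^{N_1}\otimes\mathbb C^{N_2}\otimes\mathbb C^{N_3}$ is the standard model of two subsystems and an environment about which nothing is known except their dimensions. The state $\rho_{12}$ of the two subsystems is entangled whenever its partial transpose (PT) $\rho_{12}^{T_2}$ has a negative eigenvalue \cite{Peres}, and it is then called NPT. The lower end of the spectrum of $\rho_{12}^{T_2}$ decides whether this test succeeds, and also how much white noise can be added before it fails.

Bhosale, Tomsovic and Lakshminarayan \cite{BTL} modeled $\rho_{12}^{T_2}$ by a shifted matrix of the Gaussian unitary ensemble (GUE). On this basis, and from simulations, they proposed that the smallest eigenvalue has the Tracy-Widom distribution $F_2$ \cite{TW}. They also observed that the model fails without an environment, where the density of states has a cusp, and they asked how one regime passes into the other.

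The difficult case is that of a small environment. Let $N_1=N_2=d$, $N=d^2$ and $N_3=\ell$. Up to normalization,
\begin{equation}
\rho_{12}^{T_2}\propto\sum_{a=1}^{\ell}(X_a\otimes X_a^\dagger)\,\mathbb S ,
\label{tensor}
\end{equation}
where the $X_a$ are independent $d\times d$ complex Gaussian matrices and $\mathbb S$ is the swap. For fixed $\ell$ this $N\times N$ matrix contains only $O(N)$ random numbers. Its summands are neither small nor free. Its limiting moments are the meander polynomials \cite{FS}, for which not even the exponential growth rate is known in closed form.

In this paper the extreme eigenvalues are determined for complex states and all $\ell$ above an absolute constant $\ell_0$, whether $\ell$ is fixed or grows with $d$. Their spacings are always those of the GUE. The whole group is, however, displaced by a common random amount, which dominates the spacing when $\ell\ll d^{1/3}$. Thus the smallest eigenvalue changes from Gaussian to Tracy-Widom when the environment has one third as many qubits as either subsystem.

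The method turns the GUE model into an identity. If $G,G'$ are independent GUE matrices, any polynomial has the same average at a matrix $H$ as at $(H+iG)+G'$. Hence $H$ can be treated as a GUE matrix with the non-Hermitian source $H+iG$. The source is not small, but for the partial transpose the joint cumulants of its traces are those of a small matrix, up to degree $\sqrt N$. Polynomials of degree slightly above $N^{1/3}$ already resolve the individual eigenvalues at an edge. The argument uses the room between these two degrees, and needs no local law.

Several earlier works are relevant. Aubrun \cite{Aubrun} proved the semicircle law and the convergence of the extreme eigenvalues for $\ell$ proportional to $N$. Fukuda and \'Sniady \cite{FS} extended this to unequal subsystems and found the connection with meanders. These papers do not determine the fluctuations, and the recent review \cite{LZ} describes the latter through the model of Ref.~\cite{BTL}. For sums of boundedly many tensor products of independent matrices, the limit of the norm is known from the theory of strong convergence \cite{BelCap,BorCol,MdS,CGvH}. We know of no earlier limit law for the extreme eigenvalues of such sums with two or more noncommuting terms and both factors large. A random edge with a transition from Gaussian to Tracy-Widom statistics was found for sparse random graphs in Refs.~\cite{HLY,HY}.

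Among the tools, the formula for a GUE matrix with a source is due to Br\'ezin and Hikami \cite{BH}, and its use for universality to Johansson \cite{Johansson}. Its derivation below by difference operators follows Refs.~\cite{BorodinCorwin,Ahn}. Exponential moments and Chebyshev polynomials were applied to the edge by Soshnikov \cite{Soshnikov} and by Feldheim and Sodin \cite{FeldSod}. The reverse heat flow of Ref.~\cite{EPRSY} removes a small Gaussian component approximately, whereas here the whole variance is removed, exactly but formally. The use of the degree of a polynomial to bound its derivatives in a parameter is in the spirit of Refs.~\cite{CGTvH,CGvH}.

Section~\ref{sec:results} recalls meanders, states the two theorems and verifies the criterion for the partial transpose. Section~\ref{sec:airy} proves the criterion, and Sec.~\ref{sec:edge} finds the law of the random edge. The counting arguments and the contour estimates are given in three appendices.

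\section{Extreme eigenvalues of the partial transpose}
\label{sec:results}

\subsection{On the density of states and meanders}

Let $g_1,\dots,g_\ell$ be independent standard complex Gaussian vectors in $\mathbb C^d\otimes\mathbb C^d$ and $W=\sum_ag_ag_a^\dagger$, so that $\rho_{12}=W/\tr W$. Put
\begin{equation}
H=\frac{W^{T_2}-\ell}{\sqrt{N\ell}},\qquad T=\frac{\tr H}{\sqrt{N\ell}}=\frac{\tr W}{N\ell}-1 .
\label{defH}
\end{equation}
If $\mu_1\le\mu_2\le\cdots$ are the eigenvalues of $\rho_{12}^{T_2}$, then
\begin{equation}
x_i=\sqrt{N\ell}\,\Big(\mu_i-\frac1N\Big)\quad\text{are the eigenvalues of}\quad\frac{H-N^{-1}\tr H}{1+T}.
\label{defx}
\end{equation}
Angular brackets denote averages, and $\Rightarrow$ denotes convergence in distribution. The GUE is normalized by $\br G_{ij}G_{kl}\kt=\delta_{il}\delta_{jk}/N$. The Airy process $\fa_1>\fa_2>\cdots$ is the limit of $N^{2/3}(\lambda_i(G)-2)$, with eigenvalues in decreasing order, and $\fa_1$ has the distribution function $F_2$.

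A \emph{meandric system} on an even number $k$ of points of a circle consists of a noncrossing pairing inside the circle and another one outside. The arcs form closed loops. The meander polynomial $\mathcal M_n(\ell)$ is the sum of $\ell^{\#\text{loops}}$ over the systems on $2n$ points, and $R_\ell=\lim_n\mathcal M_n(\ell)^{1/2n}$ is its growth constant \cite{DGG}. For fixed $\ell$, the $2n$th moment of the density of the $x_i$ tends to $\ell^{-n}\mathcal M_n(\ell)$ \cite{FS}.

\subsection{The smallest eigenvalues}

\begin{theorem}
\label{main}
There are an absolute constant $\ell_0$ and, for each $\ell\ge\ell_0$, positive numbers
\begin{equation}
\begin{aligned}
E_\ell&=R_\ell/\sqrt\ell=2+2/\ell+O(\ell^{-2}),&\qquad \beta_\ell&=2/\sqrt\ell+O(\ell^{-3/2}),\\
\sigma_\ell&=4/\ell+O(\ell^{-2}),&\kappa_\ell&=1+O(\ell^{-1}),
\end{aligned}
\label{constants}
\end{equation}
given exactly in Eq.~(\ref{exact}), with the following property. Let the state be complex, $N_1=N_2=d\to\infty$, and let $\ell=\ell(d)\ge\ell_0$ be arbitrary. Then
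\begin{equation}
x_i=-E_\ell+\frac{\beta_\ell+\xi}{d}-\frac{\kappa_\ell\,\chi_i}{d^{4/3}},
\label{decomp}
\end{equation}
where $\xi$ does not depend on $i$, has mean zero and variance $\sigma_\ell^2+O(1/d)$, and
\[
(\chi_1,\dots,\chi_k)\Rightarrow(\fa_1,\dots,\fa_k)\quad\text{for every fixed }k.
\]
If $\ell=O(d^{1/3})$, then jointly with this $\xi/\sigma_\ell\Rightarrow\mathcal N$, a standard normal variable independent of the Airy process.
\end{theorem}

The leading part $2/\sqrt{N\ell}$ of the shift $\beta_\ell/d$ is the skewness that was obtained from the Kempe invariant in Ref.~\cite{BTL}.

\begin{corollary}
In the setting of Theorem~\ref{main} put $y=x_1+E_\ell-\beta_\ell/d$.
\begin{enumerate}
\item[(a)] If $\ell/d^{1/3}\to0$, and in particular if $\ell\ge\ell_0$ is fixed, then $dy/\sigma_\ell\Rightarrow\mathcal N$.
\item[(b)] If $\ell/d^{1/3}\to c\in(0,\infty]$, then $d^{4/3}y\Rightarrow(4/c)\mathcal N-\fa_1$, the two terms being independent.
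\item[(c)] The prediction $-d^{4/3}(x_1+2)\Rightarrow\fa_1$ of the shifted GUE model holds if and only if $\ell/d^{4/3}\to\infty$.
\item[(d)] If $\ell=4N+(4s+o(1))N^{1/3}$, the probability that $\rho_{12}$ is NPT tends to $1-F_2(s)$.
\end{enumerate}
\end{corollary}

Parts (a)--(c) follow on comparing the sizes of the terms in Eq.~(\ref{decomp}). Part (d) follows from (c), since NPT means $x_1<-\sqrt{\ell/N}$.

Some lower bound on $\ell$ is needed. For $\ell=1$, $-\mu_1$ is the geometric mean of the two largest eigenvalues of $\rho_1$ \cite{BTL}, so that $x_1$ fluctuates on the much larger scale $d^{-2/3}$ of a Wishart edge.

\subsection{Subtracting the GUE}

Sequences $m=(m_1,m_2,\dots)$ of complex numbers will play the role of moments, with $m_0=1$. For an $N\times N$ matrix $X$ write $m_k(X)=N^{-1}\tr X^k$. In polynomials and power series, a variable with index $k$ is always given \emph{degree} $k$. Define
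\begin{equation}
Z_m(u)=u+\sum_{k\ge0}m_ku^{-k-1},\qquad\|m\|=\sum_{k\ge1}8^k|m_k|,\qquad\cB=\{m:\|m\|\le\eta\},
\end{equation}
where $\eta>0$ is a small absolute constant. For $\|m\|\le2\eta$ the function $Z_m$ is within $16\eta$ of $u+1/u$ on $|u|\ge1/8$. It therefore has simple critical points $u_\pm$ near $\pm1$. Put
\begin{equation}
E_\pm(m)=Z_m(u_\pm),\qquad\kappa_\pm(m)=\big[\pm Z_m''(u_\pm)/2\big]^{1/3}.
\end{equation}
These functions of $m$ are analytic and bounded, so their first two derivatives are bounded on $\cB$. Also $\partial E_\pm/\partial m_k=u_\pm^{-k-1}$. When $m$ is the moment sequence of a probability measure, $E_\pm$ are the edges of its free convolution with the semicircle.

Now let $H$ be any random Hermitian $N\times N$ matrix with finite moments, and $G$ an independent GUE matrix. Consider the formal series
\begin{equation}
\Psi(t)=\log\Big\br\exp\sum_{k\ge1}t_kP_k\Big\kt,\qquad P_k=\tr(H+iG)^k ,
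\end{equation}
and let $\|\Psi\|_n$ be the sum of the moduli of its coefficients of degree $n$. With $K=\lfloor c_0\log N\rfloor$ define
\begin{equation}
\bar m_k=\br P_k\kt/N\quad(k\le N^{2/5}),\qquad\hat m_k(X)=\br m_k(X+iG)\kt_G\quad(k\le K),
\end{equation}
all later entries being zero. In the second average only $G$ is random. Both $\bar m$ and $\hat m=\hat m(H)$ are real.

\begin{theorem}
\label{criterion}
There are absolute constants $c_0,\eps_0>0$ such that the following holds. Suppose that $N\to\infty$ and
\begin{equation}
\|\Psi\|_n\le N\eps_0^{\,n}\qquad(1\le n\le N^{2/5}).
\label{hyp}
\end{equation}
Then $\hat m\in\cB$ with probability tending to one, and the largest eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $H$ satisfy, for every fixed $k$,
\begin{equation}
\Big(N^{2/3}\,\frac{\lambda_i-E_+(\hat m)}{\kappa_+(\bar m)}\Big)_{i\le k}\Rightarrow(\fa_i)_{i\le k}.
\label{airy}
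\end{equation}
Suppose further that $Y$ is a real function of $H$ whose moments converge to those of a normal variable. Assume that for each $p\ge1$ the series $\Psi^{(p)}=\partial_s^p\log\br\exp(sY+\sum_k t_kP_k)\kt|_{s=0}$ obeys
\begin{equation}
\|\Psi^{(p)}\|_n\le C_pN^{3/5}\eps_0^{\,n}\qquad(1\le n\le N^{2/5}).
\label{hypY}
\end{equation}
Then $Y$ and the variables in Eq.~(\ref{airy}) are asymptotically independent.
\end{theorem}

Replacing $H$ by $-H$ gives the same statement for the smallest eigenvalues, with $E_-$ and $\kappa_-$. No invariance of the distribution of $H$ is assumed.

\subsection{The cumulants after PT}

Write $\#\pi$ for the number of cycles of $\pi\in S_n$. Two permutations $\pi,\pi'$ that generate a group with $c$ orbits have a genus $g\ge0$, defined by
\begin{equation}
\#\pi+\#\pi'+\#(\pi\pi')=n+2c-2g .
\label{euler}
\end{equation}
The pair is \emph{connected} if $c=1$.

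Wick's theorem gives $\br W^{\otimes n}\kt=\sum_\pi\ell^{\#\pi}\,U_\pi\otimes U_\pi$, where $U_\pi$ permutes the factors of $(\mathbb C^d)^{\otimes n}$. The PT replaces the second $U_\pi$ by $U_{\pi^{-1}}$. Subtracting $\ell$ in Eq.~(\ref{defH}) cancels every $\pi$ with a fixed point. Adding $iG$ cancels every $\pi$ with a cycle of length two, since such a cycle is exactly the GUE covariance. A product of traces is described by a permutation $\gamma$ with one cycle for each trace, and the logarithm selects the connected pairs. Therefore
\begin{equation}
\Psi(t)=\sum_n\frac1{n!}\sum_{(\gamma,\pi)}d^{\,2-h}\,\ell^{\,\#\pi-n/2}\prod_{\text{cycles of }\gamma}k\,t_k,
\qquad 2-h=\#(\pi\gamma)+\#(\gamma\pi^{-1})-n .
\label{diagrams}
\end{equation}
Here $k$ is the length of the cycle, and the sum is over connected pairs in which all cycles of $\pi$ have length at least three.

Let $\gamma$ have $v_e$ cycles of even length and $v_o$ of odd length. Under $\gamma^2$ each even cycle splits into two \emph{halves}, while an odd cycle remains one cycle. Let the pair $(\gamma\pi^{-1},\pi\gamma)$, whose product is $\gamma^2$, have $c$ orbits and genus $g$. Form the \emph{orbit graph}, whose nodes are these orbits and in which every even cycle of $\gamma$ is an edge between the orbits of its two halves. This graph is connected, and it has $e=v_e-c+1\ge0$ edges outside a spanning tree. Equation~(\ref{euler}) gives
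\begin{equation}
h=2g+2e+v_o .
\label{degree}
\end{equation}
The following bounds are proved in Appendix~\ref{app:count}.

\begin{lemma}
\label{count}
There is an absolute constant $C$ such that, for sums over all connected pairs $(\gamma,\pi)$ in $S_n$ and any $h_0\ge0$,
\[
\frac1{n!}\sum N^{-2\,\mathrm{genus}(\gamma,\pi)}\le C^n\quad(n\le N),\qquad
\frac1{n!}\sum_{h\ge h_0}d^{-h}\le C^n\Big(\frac nd\Big)^{h_0}\quad(n\le d).
\]
\end{lemma}

In Eq.~(\ref{diagrams}) one has $\#\pi\le n/3$ and $\prod k\le2^n$. It follows that
\begin{equation}
\|\Psi\|_n\le N\eps^n\quad(n\le d),\qquad\eps=C\ell^{-1/6}.
\label{small}
\end{equation}
After enlarging $C$, the terms with $h\ge2$ contribute at most $\eps^n$. We choose $\ell_0$ so that $\eps$ is much smaller than $\eps_0$. Then Eq.~(\ref{hyp}) holds for all $\ell\ge\ell_0$. The same count covers two further models, as explained in Appendix~\ref{app:count}.

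\begin{corollary}
\label{others}
For a sufficiently large absolute constant $\ell_0$, Eq.~(\ref{airy}) and its analog at the lower edge also hold in the following cases.
\begin{enumerate}
\item[(a)] $H$ is given by Eq.~(\ref{defH}) with unequal dimensions $N_1\ge N_2$, $N=N_1N_2$ and $\ell\ge\ell_0(N_1/N_2)^3$.
\item[(b)] $H=\ell^{-1/2}\sum_{a=1}^\ell G_a\otimes G_a'$, where $\ell\ge\ell_0$ and the $G_a,G_a'$ are independent $d\times d$ GUE matrices.
\end{enumerate}
\end{corollary}

\section{Extreme value statistics from the cumulants}
\label{sec:airy}

This section proves Theorem~\ref{criterion}.

\subsection{The GUE with a formal source}

A conjugation invariant polynomial $F(X)$ of degree at most $N$ is a polynomial in $m(X)$ in a unique way, and the two will be identified. Define $\sH F$ by $(\sH F)(X)=\br F(X+G')\kt$. As a polynomial in $m$ it can be evaluated at any complex sequence. All moments of the entries of $G'+iG$ vanish when no complex conjugates occur, and so
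\begin{equation}
F(X)=\big\br(\sH F)(m(X+iG))\big\kt_G .
\label{invert}
\end{equation}

Let $A(m)$ and $B(m)$ be defined by $AE_\pm+B=\pm1$. For polynomials $f_1,\dots,f_r$ and complex numbers $a,b$ put
\[
\phi(m;a,b)=\Big(\sH\prod_{j=1}^r\tr f_j(aX+b)\Big)(m),\qquad\delta=|a-A(m)|+|b-B(m)| .
\]
The test functions will be truncated exponentials. With $t=\tau N^{2/3}$ and $q=\lfloor N^{1/3}\log N\rfloor$, expand in Chebyshev polynomials:
\begin{equation}
e^{t(y-1)}=\sum_{n\ge0}c_nT_n(y),\qquad f_\tau(y)=\sum_{n\le q}c_nT_n(y).
\end{equation}
The $c_n$ are positive multiples of modified Bessel functions and sum to one. Setting $y=\cosh\theta$ with $\theta=\min(n/t,1)$ shows that
\begin{equation}
0\le c_n\le2\exp\big[-0.4\,n\min(n/t,1)\big].
\label{bessel}
\end{equation}
Finally let $\mathcal A(\tau_1,\dots,\tau_r)=\br\prod_j\sum_ie^{\tau_j\fa_i}\kt$.

\begin{lemma}
\label{source}
Fix $r$ and a compact range of positive $\tau_j$, on which the constants may depend. The following hold for large $N$, uniformly for complex $m\in\cB$ and $\delta\le1/4$.
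\begin{enumerate}
\item[(i)] If $|f_j|\le1$ on $[-1,1]$ and $\deg f_j<n$, where $N^{1/3}\le n\le N^{3/4}$, then
\[
|\phi|\le CN^r\exp\big(Cn^{3/2}N^{-1/2}+Cn\sqrt\delta\big).
\]
\item[(ii)] If $f_j=f_{\tau_j}$ and $\delta\le N^{-2/3}$, then $|\phi|\le C$. If moreover $m$ is real and $\delta=o(N^{-2/3})$, then $\phi=\mathcal A(A\kappa_+\tau_1,\dots,A\kappa_+\tau_r)+o(1)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:contour}. For $\deg f_j\le q$ and $|f_j|\le1$ on $[-1,1]$, the lemma implies
\begin{equation}
|\phi(m;a,b)|\le M\exp\big(\delta N^{2/3}\log^3N\big),
\label{growth}
\end{equation}
with $M=\exp(C\log^{3/2}N)$. When $f_j=f_{\tau_j}$ one may take $M=C$, by using (ii) for $\delta\le N^{-2/3}$ and (i) otherwise.

\subsection{Averaging over the source}

The constants are fixed in the following order. First $c_0$ is taken so small that $C^K\le N^{1/20}$ for each of the finitely many absolute constants $C$ that are raised to the power $K$ below. Then $\eps_1=4\eps_0$ is taken small, with $32\eps_1e^{2/c_0}\le\eta$. Let
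\[
\cB_0=\{m:|m_k|\le\eps_1^k\text{ for all }k\}.
\]

An elementary principle will be used twice. Let $\Theta$ be a formal series without constant term, and let $|\Theta|$ be obtained by taking the moduli of its coefficients. If a polynomial $Q$ has $|\partial^IQ|\le Mw^I$ at some point, for all multi-indices $I$, then at that point
\begin{equation}
\big|e^{\Theta(\partial)}Q-Q\big|\le M\big(e^{|\Theta|(w)}-1\big).
\label{majorant}
\end{equation}
Only the terms of $\Theta$ of degree at most $\deg Q$ need to be kept.

Suppose that $Q(m)$ has degree at most $D\le N^{2/5}$ and that $|Q|\le M$ on $\cB_0$. If $\Psi_2$ is $\Psi$ without its linear part, then $\br Q(m(H+iG))\kt=e^{\Psi_2(\partial/N)}Q(\bar m)$. By Eq.~(\ref{hyp}), the polydisc with center $\bar m$ and radii $(2\eps_0)^k$ lies in $\cB_0$. Every nonzero derivative has $I!\le D^{|I|}$, so Cauchy's estimate allows $w_k=D(2\eps_0)^{-k}$. Each monomial of $\Psi_2$ has at least two factors, and hence $|\Psi_2|(w/N)\le N(D/N)^2\sum_n2^{-n}$. Thus
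\begin{equation}
\big|\br Q(m(H+iG))\kt-Q(\bar m)\big|\le2MD^2/N .
\label{average}
\end{equation}

With a factor $Y^p$ inside the average, the operator $e^{\Psi_2}$ is multiplied by a sum, over the partitions of $p$ objects, of products of the $\Psi^{(j)}(\partial/N)$. The constant terms give $\br Y^p\kt$. By Eq.~(\ref{hypY}), the remaining part of each $\Psi^{(j)}$ has a majorant of at most $C_jN^{3/5}D/N$. Therefore
\begin{equation}
\br Y^p\,Q(m(H+iG))\kt=\br Y^p\kt\,Q(\bar m)+O\big(MDN^{-2/5}+MD^2/N\big).
\label{averageY}
\end{equation}

\subsection{Following the random edge}

Equation~(\ref{average}) cannot be applied to $\phi$ with fixed $a$ and $b$, because $\delta$ is of order one on most of $\cB_0$. The matrix must first be normalized by its own moments.

Let $A_K$ and $B_K$ be the parts of degree at most $K$ of the Taylor series of $A$ and $B$. The part of degree $n$ is the coefficient of $z^n$ at the sequence $(z^km_k)_k$. Hence $A_K,B_K$ are bounded by $CK$ on $\cB$, and have Lipschitz constant $CK$ on $\|m\|\le3\eta/4$. For $m\in\cB_0$ the dilated sequence has norm at most $\eta/2$ up to $|z|=e^{2/c_0}$, which gives
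\begin{equation}
|A_K-A|+|B_K-B|\le CN^{-2}\quad\text{on }\cB_0 .
\label{trunc}
\end{equation}
Define the Hermitian matrix
\[
\tilde H=A_K(\hat m)H+B_K(\hat m).
\]
If $\deg f_j\le q$, then $F(H)=\prod_j\tr f_j(\tilde H)$ is a polynomial in $H$ of degree at most $D=rq(K+1)=N^{1/3+o(1)}$.

\begin{lemma}
\label{self}
With $f_j$ and $M$ as in Eq.~(\ref{growth}), uniformly for $m\in\cB_0$,
\[
(\sH F)(m)=\phi\big(m;A_K(m),B_K(m)\big)+O(MN^{-1/2}).
\]
\end{lemma}

\begin{proof}
For two sequences $x,y$ put $\Phi(x,y)=\phi(x;A_K(y),B_K(y))$. By Eq.~(\ref{invert}), $F(X)=\br\Phi(m(X+iG),\hat m(X))\kt_G$, and so
\[
(\sH F)(X)=\big\br\Phi\big(m(X+G'+iG),\,\hat m(X+G')\big)\big\kt .
\]
Apply Wick's theorem, giving each factor $y_k=\hat m_k$ its own copy of $iG$. Contractions that involve only $x$-traces cancel, and so do those inside a single $y$-trace. All other contractions have the GUE weight. A trace with no contraction gives $m_k(X)$. Hence
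\begin{equation}
(\sH F)(m)=e^{\Theta(\partial_x,\partial_y)}\Phi\big|_{x=y=m},\quad
\Theta(t,t')=\sum_n\frac1{n!}\sum_{(\gamma,\pi)}N^{2-2g-2v}\prod_{\text{cycles of }\gamma\pi}m_j\prod_{\text{cycles of }\gamma}k\,t^{\bullet}_k .
\label{theta}
\end{equation}
Here $(\gamma,\pi)$ is a connected pair of genus $g$, and $\pi$ is an involution made of allowed contractions. The permutation $\gamma$ has $v\ge2$ cycles. Each is labeled $x$ or $y$, and accordingly $t^\bullet$ is $t$ or $t'$. The index $j$ is the number of fixed points of $\pi$ in the cycle of $\gamma\pi$. Equation~(\ref{theta}) is an identity of polynomials, so it holds for every $m$.

Let $m\in\cB_0$. Equations~(\ref{growth}) and (\ref{trunc}) and the Lipschitz bounds give
\[
|\Phi(m+x,m+y)|\le2M\exp\big[\Lambda(\|x\|+\|y\|)\big],\qquad\Lambda=N^{0.7},
\]
for $\|x\|+\|y\|\le N^{-1/4}$. Use Cauchy's estimate with the radii $I_k8^{-k}/\Lambda$, which is allowed since $|I|\le D$. It gives $|\partial^I\Phi(m,m)|\le2Mw^I$ with $w_k=3\Lambda\,8^k$ for both kinds of variables.

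It remains to bound $|\Theta|(w)$. Every contraction has an end in a $y$-trace, and such a trace has length at most $K$. Thus $\pi$ has at least $n-2Kv$ fixed points, and $\prod|m_j|\le\eps_2^{\,n-2Kv}$ for any $\eps_2\in[\eps_1,1]$. Also $\prod kw_k\le16^n(3\Lambda)^v$, and there are at most $2^n$ labelings. Choose $\eps_2=1/(64C)$ with $C$ from Lemma~\ref{count}. Then
\[
|\Theta|(w)\le N^2\max_{v\ge2}\big(3\Lambda\,\eps_2^{-2K}N^{-2}\big)^v\sum_{n\ge1}2^{-n}\le9N^{-1/2},
\]
and Eq.~(\ref{majorant}) completes the proof.
\end{proof}

In particular $|\sH F|\le CM$ on $\cB_0$. Equations~(\ref{invert}) and (\ref{average}) now give the comparison
\begin{equation}
\Big\br\prod_j\tr f_j(\tilde H)\Big\kt=\phi\big(\bar m;A_K(\bar m),B_K(\bar m)\big)+O(MN^{-1/4}).
\label{compare}
\end{equation}

Formula (\ref{theta}) with $\Phi=y_jy_k$ shows that $\sH(\hat m_j\hat m_k)-m_jm_k$ is bounded by $C^{j+k}N^{-2}$ on $\cB_0$. Another use of Eq.~(\ref{average}) gives, for $j,k\le K$,
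\begin{equation}
\br\hat m_k\kt=\bar m_k,\qquad
\Cov(\hat m_j,\hat m_k)=\frac{\br P_jP_k\kt-\br P_j\kt\br P_k\kt+O(C^{j+k})}{N^2}.
\label{cov}
\end{equation}
Thus the standard deviation of $\hat m_k$ is at most $2\eps_0^kN^{-1/2}+C^k/N$.

\subsection{Convergence to the Airy process}

Apply Eq.~(\ref{compare}) to the single polynomial $T_{\lfloor q/2\rfloor}^2$. It gives $\br\tr T^2_{\lfloor q/2\rfloor}(\tilde H)\kt\le\exp(C\log^{3/2}N)$. Since $T_n(1+x)\ge\frac12e^{n\sqrt x}$ for $0\le x\le1$, the event
\[
\Omega=\big\{\|\tilde H\|\le1+C'N^{-2/3}\log N\big\}
\]
has probability tending to one when $C'$ is large. On $\Omega$, Eq.~(\ref{bessel}) shows that $f_\tau$ differs from $e^{t(y-1)}$ by at most $e^{-c\log^2N}$ at every eigenvalue $\tilde\lambda_i$ of $\tilde H$.

By Eq.~(\ref{compare}) and Lemma~\ref{source}(ii), all joint moments of the $\tr f_{\tau_j}(\tilde H)$ are bounded. The complement of $\Omega$ therefore contributes $o(1)$ to each of them, by the Cauchy-Schwarz inequality. Put $\chi_i'=N^{2/3}(\tilde\lambda_i-1)/[A(\bar m)\kappa_+(\bar m)]$. Then, for all $r$ and all $\tau_j>0$,
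\begin{equation}
\Big\br1_\Omega\prod_{j=1}^r\sum_ie^{\tau_j\chi'_i}\Big\kt\longrightarrow\mathcal A(\tau_1,\dots,\tau_r).
\label{laplace}
\end{equation}

The passage from here to the point process is that of Ref.~\cite{Soshnikov}. The Laplace transforms of the correlation measures are linear combinations of the left sides of Eq.~(\ref{laplace}). By the continuity theorem these measures, weighted by $e^{x_1+\dots+x_r}$, converge weakly. Hence the joint moments of the numbers of points in half-lines $(s,\infty)$ converge. For the Airy process these numbers have exponential moments and so are determined by their moments. This proves that the largest $\chi_i'$ converge jointly to the $\fa_i$.

Using Eq.~(\ref{averageY}), the same argument applies with any weight $Q(Y)^2$, where $Q$ is a real polynomial. Such weights span all polynomials in $Y$. So the mixed moments of $Y$ and the numbers of points factorize in the limit, which gives the independence.

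It remains to undo the normalization. Take $|z|=N^{0.8/K}$. By Eq.~(\ref{cov}), the sequence $(z^k\hat m_k)_k$ lies in $\cB$ with probability tending to one. As in Eq.~(\ref{trunc}), $A_K(\hat m)$ and $B_K(\hat m)$ are then within $CN^{-0.8}$ of $A(\hat m)$ and $B(\hat m)$. Also $\|\hat m-\bar m\|\to0$ in probability. On $\Omega$ it follows that $\tilde\lambda_i-1=A(\hat m)[\lambda_i-E_+(\hat m)]+O(N^{-0.8})$, with $A(\hat m)/A(\bar m)\to1$. This proves Theorem~\ref{criterion}.

\section{The random edge of the partial transpose}
\label{sec:edge}

This section proves Theorem~\ref{main}. Now $H$ is given by Eq.~(\ref{defH}), and all estimates are uniform in $\ell\ge\ell_0$. The symbol $O_P$ denotes a bound in probability.

\subsection{The position of the edge}

By Eq.~(\ref{degree}), $h$ is at least the number of odd traces and has the same parity. Equation~(\ref{small}) and the remark after it therefore give, in total degree at most $N^{2/5}$,
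\begin{equation}
\begin{aligned}
\bar m_k&=\alpha_k+\nu_k/d+O(\eps^k/N),\\
\br P_jP_k\kt-\br P_j\kt\br P_k\kt&=Nc_{jk}+O(\eps^{j+k})\qquad(j+k\text{ even}).
\end{aligned}
\label{leading}
\end{equation}
Here $\alpha_k$ and $\nu_k$ are the sums of $\ell^{\#\pi-k/2}$ over the terms with $h=0$ and $h=1$, for a fixed cycle $\gamma$ of length $k$. Similarly $c_{jk}$ is the sum over the terms with $h=0$ for two cycles. These numbers do not depend on $d$. The $\alpha_k$ and $c_{jk}$ vanish unless their indices are even, and $\nu_k$ vanishes unless $k$ is odd. With $u=u_+(\alpha)$ define
\begin{equation}
E_\ell=E_+(\alpha),\quad\kappa_\ell=\kappa_+(\alpha),\quad\beta_\ell=\sum_k\frac{\nu_k}{u^{k+1}},\quad
\sigma_\ell^2=\sum_{j,k}\frac{c_{jk}}{u^{j+k+2}}-\frac{E_\ell^2}{\ell}.
\label{exact}
\end{equation}
The series converge geometrically. The expansions in Eq.~(\ref{constants}) are derived in Appendix~\ref{app:constants}.

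To identify $E_\ell$, consider a single even cycle $\gamma$. The condition $h=0$ says that its two halves are separate orbits, each of genus zero. Equivalently, the arcs $x\to\pi(x)$ that start at odd points form a noncrossing pairing, and so do those that start at even points. This is a meandric system whose loops are the cycles of $\pi$, as in Ref.~\cite{FS}. Thus $\alpha_k$ counts the systems in which no loop has only two points.

Without $iG$ all loops are allowed, so $\br m_{2n}(H)\kt\to\ell^{-n}\mathcal M_n(\ell)$ for fixed $n$ and $\ell$. The same limit can be computed from Eqs.~(\ref{invert}), (\ref{average}) and (\ref{operator}), where $r=1$ and the symbol $\mathcal K$ tends to one. This gives
\begin{equation}
\frac{\mathcal M_n(\ell)}{\ell^n}=\oint\frac{du}{2\pi i}\,\frac{Z_\alpha(u)^{2n+1}}{2n+1}.
\end{equation}
The function $Z_\alpha$ is odd. In the coordinate $\zeta$ of Eq.~(\ref{joukowski}) it equals $E_\ell\cos\theta$ at $\zeta=e^{i\theta}$, and $du/d\zeta$ is close to one. By Laplace's method the integral is of exact order $E_\ell^{2n}n^{-3/2}$. Hence $E_\ell=R_\ell/\sqrt\ell$.

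\subsection{The variance}

By Eqs.~(\ref{cov}) and (\ref{leading}), $\|\hat m-\alpha\|=O_P(1/d)$, and for odd $k$ the standard deviation of $\hat m_k$ is at most $C^k/N$. Expanding $E_-$ to first order at $\alpha$ gives
\[
E_-(\hat m)=-E_\ell+\frac{\beta_\ell}{d}-S+O_P(N^{-0.9}),\qquad S=\sum_{k\le K,\ k\text{ even}}u^{-k-1}(\hat m_k-\bar m_k).
\]
Also $\tr H$ has mean zero and variance one, so that $\Var T=1/(N\ell)$. Equation~(\ref{defx}) and Theorem~\ref{criterion} at the lower edge now give Eq.~(\ref{decomp}) and the convergence of the $\chi_i$, with
\begin{equation}
\xi=d\,(E_\ell T-S).
\end{equation}

From Eq.~(\ref{cov}), $N\Var S=\sum_{j,k}c_{jk}u^{-j-k-2}+O(1/d)$. For the covariance with $T$, recall that $\tr W$ has a Gamma distribution and is independent of $\rho_{12}$. Hence $\Cov(\tr W,Q(W))=\partial_s\br Q(sW)\kt|_{s=1}$ for any polynomial $Q$. Write $X=H+iG$ and integrate by parts in $G$:
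\begin{align*}
N\ell\,\Cov(T,\hat m_k)&=\frac kN\Big\br\tr\big(X-iG+\sqrt{\ell/N}\big)X^{k-1}\Big\kt\\
&=k\Big[\bar m_k+\sum_{i+j=k-2}\br m_i(X)m_j(X)\kt+\sqrt{\ell/N}\,\bar m_{k-1}\Big].
\end{align*}
Insert Eq.~(\ref{leading}) and sum over even $k$ with the weights $u^{-k-1}$. The last term contributes $O(\sqrt\ell/N)$. With $\mathfrak g(u)=Z_\alpha(u)-u$, the first two give $-u\mathfrak g'-\mathfrak g-2\mathfrak g\mathfrak g'+O(1/N)$. At the critical point $\mathfrak g'=-1$, so the main term is $u+\mathfrak g=E_\ell$. Thus $N\Cov(T,S)=E_\ell/\ell+O(1/N)$, and $\Var\xi=\sigma_\ell^2+O(1/d)$.

\subsection{Gaussian fluctuations and independence}

Let $\ell=O(d^{1/3})$, so that $\Var(\xi/\sigma_\ell)\to1$. Fix $J\ge6$, and let $Y$ be $\xi/\sigma_\ell$ with the sum $S$ restricted to $k\le J$. By Eqs.~(\ref{small}) and (\ref{cov}), the standard deviation of $Y-\xi/\sigma_\ell$ is at most
\[
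C\ell\sum_{k>J}(2\eps)^k+o(1)\le C2^{-J}+o(1).
\]
It suffices to treat $Y$ along subsequences on which its variance converges, and then to let $J\to\infty$.

Up to a constant, $Y$ is a combination of $\tr H$, with coefficient $O(\sqrt\ell)$, and of finitely many $N\hat m_k$ with even $k$, with coefficients $O(\ell/d)$. The joint cumulants of $p$ factors $Y$ and any number of factors $P_k$ are given by the diagrams of Eq.~(\ref{diagrams}), with one change. A two-cycle of $\pi$ is now allowed if it joins different traces, at least one of which comes from $Y$. There are at most $pJ$ such cycles. For $p\ge1$ and $1\le n\le N^{2/5}$, and also for $p\ge2$ and $n=0$, we claim that
\begin{equation}
\|\Psi^{(p)}\|_n\le C_{p,J}\,d^2(\ell/d)^p\,\ell^{-1/2}\eps_0^{\,n}.
\label{joint}
\end{equation}

Each factor $\tr H$ is an odd trace and raises $v_o$ by one, so its effective coefficient is $\sqrt\ell/d=(\ell/d)\ell^{-1/2}$. Lemma~\ref{count} therefore gives Eq.~(\ref{joint}) apart from the factor $\ell^{-1/2}$. That factor is gained in each of three cases.
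\begin{enumerate}
\item If a factor $\tr H$ is present, it supplies $\ell^{-1/2}$, as just seen.
\item If there is no such factor and $h\ge1$, one gains $1/d\le\ell^{-1/2}$.
\item If $h=0$, the orbit graph is a tree. A two-cycle $(x\,y)$ between different traces would put $\gamma^{-1}x$ in the orbit of $y$ and $\gamma^{-1}y$ in the orbit of $x$. Two edges of the graph would then have the same ends, which is impossible. So $\pi$ has a cycle of length at least three, and this supplies $\ell^{-1/2}$.
\end{enumerate}

With $n=0$, Eq.~(\ref{joint}) shows that the cumulants of $Y$ of order $p\ge3$ are $O(\ell^{5/2}/d)\to0$. With $n\ge1$ it gives Eq.~(\ref{hypY}), because $d\sqrt\ell=O(N^{7/12})$. The last part of Theorem~\ref{criterion} completes the proof of Theorem~\ref{main}.

\section{Summary and conclusions}

For complex random states with two equal subsystems and an environment of dimension $\ell\ge\ell_0$, the smallest eigenvalues after PT consist of a deterministic edge, a common random displacement and an Airy process. The features of the shifted GUE model appear at three different sizes of the environment. The spacings at the edge are correct as soon as $\ell\ge\ell_0$. The shape of the distribution of the smallest eigenvalue is correct for $\ell\gg d^{1/3}$. Its position is correct only for $\ell\gg d^{4/3}$, a range that includes the critical dimension $4d^2$.

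The constant $\ell_0$ has not been computed, and the proof gives a large one. It would be interesting to find the smallest value. The argument yields $\mathcal M_n(\ell)\asymp R_\ell^{2n}n^{-3/2}$ wherever it applies, whereas different exponents are predicted for $\ell\le2$ \cite{DGG2}. Real states are not covered, because Lemma~\ref{source} uses a formula special to the unitary class. Local statistics in the bulk are also open for fixed $\ell$, since they would need polynomials of degree about $N$. Finally, Theorem~\ref{criterion} asks only for a bound on a sum of connected diagrams, and so may apply to other matrices built from few random tensors.

\appendix

\section{Counting connected pairs of permutations}
\label{app:count}

A \emph{rooted} pair is a connected pair with one distinguished point, taken up to relabeling. Each rooted pair corresponds to $(n-1)!$ labeled pairs. Its points have a canonical order, obtained by exploring from the root.

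A connected pair of genus $g$ is a bipartite map with $n$ edges on a surface of genus $g$. Deleting the edges that cross a spanning tree of the dual map leaves a map with one face, made of a tree and $2g$ further edges. The map can therefore be rebuilt in four steps:
\begin{enumerate}
\item Choose a plane tree with $4g$ extra half-edges, in at most $C^n$ ways.
\item Pair these half-edges, in at most $(2n)^{2g}$ ways.
\item Insert noncrossing chords in the single face, in at most $C^n$ ways.
\item Choose the root and the two-coloring, in at most $4n$ ways.
\end{enumerate}
Since $2g\le n$, there are at most $C^nn^{2g}$ rooted pairs of genus $g$. Summing over $g$ gives the first bound of Lemma~\ref{count}.

For the second bound we count rooted pairs $(\gamma,\pi)$ with given values of $g$ and $e$ in Eq.~(\ref{degree}). The pair is determined by $\pi\gamma$ and $\gamma^2$, together with one value $\gamma(x)$ for each even cycle of $\gamma$. Indeed, this value fixes $\gamma$ on both halves, and on an odd cycle $\gamma$ is a power of $\gamma^2$.

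Choose a spanning tree of the orbit graph, rooted at the orbit of the root. For each tree edge, mark a point $x$ in the half that lies in the parent orbit, and root the child orbit at $\gamma(x)$. List the orbits in breadth-first order, with children ordered by their marks. The sizes and genera of the orbits can be chosen in $C^n$ ways, and the rooted orbits themselves in $C^nn^{2g}$ ways.

Mark also one point in each of the $e$ remaining even cycles. The two kinds of marks can be placed in at most $3^n$ ways. The images of the tree marks are the successive roots in the list, and the images of the other marks can be chosen in at most $n^e$ ways. So there are at most $C^nn^{2g+e}$ rooted pairs. Finally $n^{2g+e}d^{-h}\le(n/d)^{h_0}$ when $h\ge h_0$ and $n\le d$, and summing over $g,e\le n$ proves the lemma.

For Corollary~\ref{others}(a) put $d=\sqrt N$, which need not be an integer in Lemma~\ref{count}. The weight $N_1^{\#(\pi\gamma)}N_2^{\#(\gamma\pi^{-1})}$ exceeds the one in Eq.~(\ref{diagrams}) by a factor of at most $(N_1/N_2)^{n/2}$. So Eq.~(\ref{small}) holds with $\eps=C(N_1/N_2)^{1/2}\ell^{-1/6}$.

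For (b), Wick's theorem gives two pairings $\pi,\pi'$, with weight
\[
d^{\,\#(\pi\gamma)+\#(\pi'\gamma)-n}\,\ell^{\,\#\text{loops}-n/2},
\]
where the loops are those formed by the two pairings. Adding $iG$ cancels the terms with a common pair, so there are at most $n/4$ loops. Place $(\gamma,\pi)$ and $(\gamma,\pi')$ on two copies of the $n$ points, with total genus $g$. The two copies of each cycle of $\gamma$ now play the role of its halves in the orbit graph. By Eq.~(\ref{euler}) the power of $d$ is $2-2g-2e$, and the same encoding gives at most $C^nn^{2g+e}$ rooted connected triples. So Eq.~(\ref{small}) holds with $\eps=C\ell^{-1/4}$.

\section{Estimates for the GUE with a complex source}
\label{app:contour}

This appendix proves Lemma~\ref{source}.

\begin{center}{\bf The contour formula}\end{center}

Let $X$ be Hermitian with distinct eigenvalues $w_i$, and let $V$ be the Vandermonde determinant. For a symmetric function $F$ of the eigenvalues, the Harish-Chandra--Itzykson--Zuber formula \cite{BH,Johansson} gives
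\[
\br F(X+G)\kt=V(w)^{-1}\br(VF)(w+g/\sqrt N)\kt,
\]
where $g$ is a standard real Gaussian vector. Shifting $g_i$ shows that multiplication of $F$ by $\sum_ie^{tw_i}$ acts on this average by the operator
\[
\mathcal D_t=\sum_ie^{tw_i+t^2/2N}\prod_{k\ne i}\frac{w_i+s-w_k}{w_i-w_k}\;e^{s\partial_i},\qquad s=t/N .
\]
On a product $\prod_k\psi(w_k)$, the operator $\mathcal D_t$ acts as multiplication by
\[
\frac1s\oint\frac{du}{2\pi i}\,e^{tu+t^2/2N}\,\frac{\psi(u+s)}{\psi(u)}\prod_k\frac{u+s-w_k}{u-w_k},
\]
where the contour encloses the $w_k$ and no other pole. The integrand is again a product over $k$, so the step can be repeated. With $Z=Z_{m(X)}$ and $s_j=t_j/N$, this gives for $\mathcal I(t)=\br\prod_j\tr e^{t_j(X+G)}\kt$ the expression
\begin{equation}
\mathcal I(t)=\oint\prod_{j=1}^r\frac{du_j}{2\pi i\,s_j}\,e^{t_jZ(u_j)}\;\mathcal K(u,t),
\label{BH}
\end{equation}
\[
\mathcal K(u,t)=\prod_j\exp\Big(N\int_0^{s_j}[Z(u_j+v)-Z(u_j)]\,dv\Big)\prod_{i<j}\frac{(u_i-u_j)(u_i+s_i-u_j-s_j)}{(u_i+s_i-u_j)(u_i-u_j-s_j)} .
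\]
The contours are nested, and are separated from each other and from the $w_k$ by more than $\max|s_j|$.

For any $m\in\cB$, use Eq.~(\ref{BH}) with contours in $|u|>1/2$ as the definition of $\mathcal I$. Since $\mathcal K$ does not depend on $u_j$ when $t_j=0$, there is no pole at $t_j=0$. Thus $\mathcal I$ is analytic for $|t_j|\le cN$. Taking residues at infinity shows that a Taylor coefficient of order $n$ is a polynomial in $m$ of degree at most $n$. For $n\le N$ it is determined by its values at small Hermitian matrices. Consequently, for polynomials $F_j$ of total degree at most $N$,
\begin{equation}
\Big(\sH\prod_j\tr F_j'(X)\Big)(m)=N^r\oint\prod_j\frac{du_j}{2\pi i}\;\mathcal K(u,\partial_x)\prod_jF_j(x_j)\Big|_{x_j=Z(u_j)} .
\label{operator}
\end{equation}

The function $(AZ+B)^2-1$ has double zeros at $u_\pm$. Its ratio to $[(u-u_+)(u-u_-)/2u]^2$ is $1+O(\eta)$ on the boundary of $1/4\le|u|\le4$, and hence also inside. So it has an analytic square root, and
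\begin{equation}
\zeta=AZ+B+\sqrt{(AZ+B)^2-1}=u+O(\eta),\qquad AZ+B=\tfrac12(\zeta+\zeta^{-1}).
\label{joukowski}
\end{equation}
Thus $\zeta$ is a conformal coordinate near the unit circle, with $d\zeta/du=1+O(\eta)$, even when $m$ is complex. Take the $j$th contour to be $\zeta=e^{j\varrho+i\theta}$, $|\theta|\le\pi$, with $\varrho$ small. Different contours are at least $\varrho/2$ apart. On each of them $\omega=|\zeta-\zeta^{-1}|$ satisfies $\omega\ge\varrho$ and $|Z'|\le C\omega$. Therefore
\begin{equation}
|\mathcal K(u,t)|\le C\exp\Big(CN\sum_j\omega_j|s_j|^2\Big)\qquad\text{if all }|s_j|\le\varrho/8 .
\label{symbol}
\end{equation}

\begin{center}{\bf Part (i)}\end{center}

Let $\mathcal G(y)=\log|y+\sqrt{y^2-1}|\ge0$ be the Green function of $[-1,1]$. By Bernstein's inequality, a polynomial of degree $n$ that is bounded by one on $[-1,1]$ is bounded by $e^{n\mathcal G}$ everywhere. The function $\mathcal G$ is H\"older continuous of order $1/2$, and $|\nabla\mathcal G|=|y^2-1|^{-1/2}$. Treating $|z|\le c\omega^2$ and $|z|>c\omega^2$ separately, one finds at $y=(\zeta+\zeta^{-1})/2$ that
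\[
\mathcal G(y+z)\le j\varrho+C|z|/\omega\qquad\text{for all complex }z .
\]

Let $F_j'(x)=f_j(ax+b)$, with $F_j=0$ at $Ax+B=0$. As a polynomial in $y=Ax+B$, it has degree at most $n$ and is bounded by $Ce^{Cn\sqrt\delta}$ on $[-1,1]$. Cauchy's estimate on a circle of radius $k\omega_j/n$ gives
\[
\big|F_j^{(k)}(Z(u_j))\big|\le Ce^{Cn\sqrt\delta+nr\varrho}\,(Cn/\omega_j)^k\qquad(k\ge0).
\]

Choose $\varrho=C_1\sqrt{n/N}$ with $C_1$ large. The polydisc $|t_j|\le2Cn/\omega_j$ then has $|s_j|\le\varrho/8$, and on it Eq.~(\ref{symbol}) is at most $C\exp(Cn^2/N\varrho)$. This bounds the Taylor coefficients of $\mathcal K$, and the sum in Eq.~(\ref{operator}) is dominated by geometric series of ratio $1/2$. Both $n\varrho$ and $n^2/N\varrho$ are $O(n^{3/2}N^{-1/2})$, which proves (i).

\begin{center}{\bf Part (ii)}\end{center}

Let $t_j=\tau_jN^{2/3}$ and $n_*=\lfloor N^{3/4}\rfloor$. Let $h_j$ be the Taylor polynomial of $e^{t_j(y-1)}$ at $y=0$, of degree $n_*-1$. Its Chebyshev coefficients differ from the $c_n$ by at most $e^{-n_*}$.

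Expand $\phi$ multilinearly in Chebyshev polynomials, once for the $f_{\tau_j}$ and once for the $h_j$. Since $\delta\le N^{-2/3}$, part (i) bounds a term whose largest degree is $n$ by $CN^r\exp(Cn^{3/2}N^{-1/2})$. The two coefficients of this term differ by $O(e^{-n_*})$ if $n\le q$, and by at most the bound (\ref{bessel}) plus $O(e^{-n_*})$ otherwise. So the two values of $\phi$ differ by $O(e^{-c\log^2N})$.

For the $h_j$, $\phi$ equals $e^{-\sum t_j}$ times the Taylor series of $e^{b\sum t_j}\mathcal I(at)$, truncated below order $n_*$ in each variable. With fixed contours, the latter function is bounded by $e^{CN^{2/3}}$ on the polydisc of radii $2t_j$. The truncation error is thus at most $e^{CN^{2/3}}2^{-n_*}$. Hence
\[
\phi=\oint\prod_j\frac{N\,du_j}{2\pi i\,at_j}\,e^{t_j[aZ(u_j)+b-1]}\;\mathcal K(u,at)+o(1).
\]

Now take $\varrho=C_1N^{-1/3}$. On the contours, $\operatorname{Re}(aZ+b-1)\le CN^{-2/3}-c\theta^2$ and $\omega\le C(\varrho+|\theta|)$. By Eq.~(\ref{symbol}), the integrand is at most
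\[
\prod_jCN^{1/3}\exp\big(-cN^{2/3}\theta_j^2+CN^{1/3}|\theta_j|\big).
\]
This proves $|\phi|\le C$.

For real $m$ and $\delta=o(N^{-2/3})$, substitute $u_j=u_++z_j/(\kappa_+N^{1/3})$ and put $\tau_j'=A\kappa_+\tau_j$. By dominated convergence, $\phi$ differs by $o(1)$ from
\[
\int\prod_j\frac{dz_j}{2\pi i\,\tau'_j}\,e^{[(z_j+\tau'_j)^3-z_j^3]/3}\prod_{i<j}\frac{(z_i-z_j)(z_i+\tau'_i-z_j-\tau'_j)}{(z_i+\tau'_i-z_j)(z_i-z_j-\tau'_j)},
\]
taken over ordered, well separated vertical lines. This depends on $m$ only through $\tau'$. At $m=0$ it is the limit of the GUE moments $\br\prod_j\tr\exp[\tau_j'N^{2/3}(G-2)]\kt$. These are bounded for every $r$ and every $\tau'$, which gives uniform integrability and controls the tails of the sums over eigenvalues. The limit is therefore the Airy moment $\mathcal A(\tau')$.

\section{An evaluation of the constants for large $\ell$}
\label{app:constants}

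By Eq.~(\ref{small}), only finitely many diagrams contribute to a given order in $1/\ell$. A cycle of $\pi$ of length $k$ has the weight $\ell^{1-k/2}$.

Both three-cycles have $h=1$, so $\nu_3=2/\sqrt\ell$, and the other odd terms sum to $O(\ell^{-3/2})$. Two meandric systems on four points have a single loop, so $\alpha_4=2/\ell$. Also $\alpha_2=0$, and the other even terms sum to $O(\ell^{-2})$. Thus $Z_\alpha(u)=u+u^{-1}+2\ell^{-1}u^{-5}+O(\ell^{-2})$, which gives
\[
u=1+5/\ell+O(\ell^{-2}),\qquad E_\ell=2+2/\ell+O(\ell^{-2}),\qquad\kappa_\ell=1+O(\ell^{-1}),
\]
and the stated value of $\beta_\ell$.

For $c_{jk}$, draw the two cycles of $\gamma$ as disjoint circles. When $h=0$, the orbit graph is a path whose middle node contains one half of each cycle. The arcs $x\to\pi(x)$ of the two end nodes form a noncrossing pairing inside each circle. Those of the middle node form a noncrossing pairing of all the points in the annulus between the circles, with $s\ge2$ arcs going across. The number of such annular pairings is
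\[
s\binom{j}{(j-s)/2}\binom{k}{(k-s)/2}.
\]
Each resulting system of loops has exactly two orientations that alternate around both circles. So $c_{jk}$ is twice the sum of $\ell^{\#\text{loops}-(j+k)/2}$ over the systems in which no loop has only two points. Through order $\ell^{-2}$ there is one loop of four or six points, or there are two loops of four points.

\begin{center}{\bf Case $(j,k)=(2,2)$}\end{center}

There are two annular pairings, and each gives one loop. Hence $c_{22}=4/\ell$.

\begin{center}{\bf Case $(j,k)=(2,4)$}\end{center}

There are eight annular pairings. For each, exactly one pairing inside the larger circle avoids a loop of two points. Hence $c_{24}=16/\ell^2$.

\begin{center}{\bf Case $(j,k)=(2,6)$}\end{center}

For two loops, the one through the smaller circle must meet the larger circle in two adjacent points, which can be chosen in six ways. There are two ways to attach it, and two single loops on the remaining four points. Hence $c_{26}=48/\ell^2+O(\ell^{-3})$.

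\begin{center}{\bf Case $(j,k)=(4,4)$}\end{center}

If $s=2$ there is only one loop. If $s=4$ there are four annular pairings, and for each of them two choices of the inner pairings give two loops. Hence $c_{44}=16/\ell^2+O(\ell^{-3})$.

\medskip
Substituting in Eq.~(\ref{exact}),
\[
\sigma_\ell^2=\frac4\ell\Big(1-\frac{30}\ell\Big)+\frac{2\cdot16+2\cdot48+16}{\ell^2}-\frac1\ell\Big(4+\frac8\ell\Big)+O(\ell^{-3})=\frac{16}{\ell^2}+O(\ell^{-3}).
\]
The terms of order $1/\ell$ cancel because the state is normalized. In particular $\sigma_\ell>0$ for all $\ell\ge\ell_0$, once $\ell_0$ is large enough.

\begin{thebibliography}{99}

\bibitem{Peres} A. Peres, Phys. Rev. Lett. {\bf 77}, 1413 (1996).

\bibitem{BTL} U. T. Bhosale, S. Tomsovic, and A. Lakshminarayan, Phys. Rev. A {\bf 85}, 062331 (2012); arXiv:1202.2982.

\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. {\bf 159}, 151 (1994).

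\bibitem{FS} M. Fukuda and P. \'Sniady, J. Math. Phys. {\bf 54}, 042202 (2013); arXiv:1211.1525.

\bibitem{Aubrun} G. Aubrun, Random Matrices Theory Appl. {\bf 1}, 1250001 (2012).

\bibitem{LZ} A. Lakshminarayan and K. \.Zyczkowski, arXiv:2604.12267.

\bibitem{BelCap} S. Belinschi and M. Capitaine, arXiv:2205.07695.

\bibitem{BorCol} C. Bordenave and B. Collins, arXiv:2304.05714.

\bibitem{MdS} M. Magee and M. de la Salle, arXiv:2409.03626.

\bibitem{CGvH} C.-F. Chen, J. Garza-Vargas, and R. van Handel, arXiv:2412.00593.

\bibitem{HLY} J. Huang, B. Landon, and H.-T. Yau, Ann. Probab. {\bf 48}, 916 (2020).

\bibitem{HY} J. Huang and H.-T. Yau, arXiv:2206.06580.

\bibitem{BH} E. Br\'ezin and S. Hikami, Nucl. Phys. B {\bf 479}, 697 (1996).

\bibitem{Johansson} K. Johansson, Commun. Math. Phys. {\bf 215}, 683 (2001).

\bibitem{BorodinCorwin} A. Borodin and I. Corwin, Probab. Theory Relat. Fields {\bf 158}, 225 (2014).

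\bibitem{Ahn} A. Ahn, arXiv:2009.06839.

\bibitem{Soshnikov} A. Soshnikov, Commun. Math. Phys. {\bf 207}, 697 (1999).

\bibitem{FeldSod} O. N. Feldheim and S. Sodin, Geom. Funct. Anal. {\bf 20}, 88 (2010).

\bibitem{EPRSY} L. Erd\H{o}s, S. P\'ech\'e, J. A. Ram\'{\i}rez, B. Schlein, and H.-T. Yau, Commun. Pure Appl. Math. {\bf 63}, 895 (2010).

\bibitem{CGTvH} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, arXiv:2405.16026.

\bibitem{DGG} P. Di Francesco, O. Golinelli, and E. Guitter, Math. Comput. Modelling {\bf 26}, 97 (1997).

\bibitem{DGG2} P. Di Francesco, O. Golinelli, and E. Guitter, Nucl. Phys. B {\bf 570}, 699 (2000).

\end{thebibliography}

\end{document}
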